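\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\usepackage{bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\M}{\mathsf{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\am}{am}

\begin{document}

\title{A short proof of the information-optimal mixing protocols for planar shear}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The loss of mutual information between the initial and final position of a diffusing tracer measures how well a viscous fluid has been mixed. Cocconi, Shi and Vilfan maximised this loss for an incompressible planar linear flow whose velocity gradient is a fixed matrix with real eigenvalues times a controlled rate. The optimum is a mid-time impulse for non-negative rates of fixed total shear, and a Jacobi elliptic sine for fixed total dissipation. We give a short proof of both results that uses no calculus of variations. Once the strain is measured from the centre of its range, the first follows from a pointwise bound, and the second from one Cauchy--Schwarz inequality and a maximisation in one real variable. The same steps prove global optimality and uniqueness (up to sign at fixed dissipation), and they give the tight dissipation bound in closed form.
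\end{abstract}

\maketitle

A Stokes flow can be undone by reversing the forcing \cite{purcell}, so stirring at low Reynolds number erases information only with the help of diffusion \cite{villermaux}. The efficiency of this process is often judged by the decay of a norm of a chosen concentration pattern \cite{thiffeault,lin}. Shi, Golestanian and Vilfan \cite{shi} proposed a measure that needs no such choice, the mutual information between the positions of a tracer at the start and at the end of the stirring. It has since been applied to mixing by microswimmers \cite{swimmers}.

The associated control problem for planar linear flows was solved by Cocconi, Shi and Vilfan \cite{csv}. They first reduce the mutual information to a double time integral, by way of the Jacobi and Lyapunov equations. At fixed shear they discretise this integral and optimise one variable at a time. At fixed dissipation they differentiate the stationarity condition three times to reach a Duffing equation, and check its solution against numerical optimisation. A separate spectral argument covers simple shear. A proof along these lines must in general also show that a maximiser exists and compare the different stationary points. Nor is the symmetry of the optimum automatic, since it fails in some related one-dimensional problems \cite{ghisi}.

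Here, we prove the results of Ref.~\cite{csv} by bounding the efficiency of an arbitrary protocol directly. The accumulated strain is defined only up to a constant. If that constant is chosen to make the range of the strain symmetric about zero, both problems reduce to maximising a single mean square, and the optimal protocols appear as the cases of equality. Simple shear is covered by the same argument. The bounds that we obtain differ from those printed in Ref.~\cite{csv} by factors of two, as explained in Appendix~\ref{a:constants}.

The tools are classical. The fixed-shear bound is a form of the Schweitzer--Kantorovich inequality \cite{schweitzer,kantorovich}. Centring a function between its extremes appears in Schmidt's work on inequalities of Wirtinger type \cite{schmidt}, and such inequalities are reduced to one-variable problems in, e.g., Ref.~\cite{croce}. Applying the Cauchy--Schwarz inequality to a total derivative is the device of Sz.-Nagy \cite{nagy}, Bogomol'nyi \cite{bogomolny} and Modica and Mortola \cite{modica}. Our contribution is to combine these ideas for the mixing problem.\\

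\paragraph*{General framework ---}
Let $\M\neq0$ be a real traceless $2\times2$ matrix. As in Ref.~\cite{csv}, we assume throughout that its eigenvalues $\pm\lambda$ are real, with $\lambda\geq0$, and we define $\gamma>0$ by $\gamma^2=2\lambda^2+\Tr(\M\M^T)$. Simple shear has $\lambda=0$ and pure shear has $\lambda=\gamma/2$. A tracer with diffusivity $D>0$ moves according to
\begin{equation}\label{eq:langevin}
 \dot{\mathbf r}=\omega(t)\M\mathbf r+\sqrt{2D}\,\bm\xi(t),\qquad 0\leq t\leq T,
\end{equation}
where $\bm\xi$ is a standard white noise and the rate $\omega$ is the protocol. Let the strain $s(t)$ be \emph{any} antiderivative of $\omega$, and let $\langle\cdot\rangle$ denote the time average over $[0,T]$. The flow map from time $t$ to time $T$ is $e^{[s(T)-s(t)]\M}$, an expression that also defines the effect of an impulse. Given $\mathbf r_0$, the final position $\mathbf r_T$ is therefore Gaussian with covariance
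\begin{equation}\label{eq:cov}
 \Sigma=2DT\,e^{s(T)\M}\big\langle e^{-s\M}e^{-s\M^T}\big\rangle e^{s(T)\M^T}.
\end{equation}

The mixing efficiency $\Delta I$ is the amount by which the protocol lowers the mutual information $I[\mathbf r_T;\mathbf r_0]$, relative to $\omega=0$, for a uniform prior. To give this a precise meaning, take an isotropic Gaussian prior of width $L\to\infty$. Since $\det e^{s\M}=1$, one has $I=2\ln L-\frac12\ln\det\Sigma+o(1)$, and so
\begin{equation}\label{eq:DI}
 e^{2\Delta I}=\frac{\det\Sigma}{(2DT)^2}=\det\big\langle e^{-s\M}e^{-s\M^T}\big\rangle .
\end{equation}
A third, freely diffusing coordinate would leave $\Delta I$ unchanged.

This determinant can be computed directly. Because $\Tr\M=0$, the form $\mathbf e\cdot\M\mathbf e$ changes sign when the unit vector $\mathbf e$ turns through a right angle, so it vanishes for some $\mathbf e$. In the corresponding orthonormal frame,
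\begin{equation}\label{eq:frame}
 \M=\begin{bmatrix}0&p\\q&0\end{bmatrix},\qquad \lambda^2=pq,\qquad\gamma^2=(p+q)^2 .
\end{equation}
Introduce the variables
\begin{equation}\label{eq:uc}
 u=\frac{\sinh\lambda s}{\lambda},\qquad c=\cosh\lambda s=\sqrt{1+\lambda^2u^2},
\end{equation}
where $\sinh(\lambda s)/\lambda$ means $s$ if $\lambda=0$. From $\M^2=\lambda^2\mathbb I$ we get $e^{-s\M}=c\,\mathbb I-u\M$, whence
\begin{equation*}
 e^{-s\M}e^{-s\M^T}=
 \begin{bmatrix}1+p(p+q)u^2&-(p+q)cu\\-(p+q)cu&1+q(p+q)u^2\end{bmatrix}.
\end{equation*}
Averaging and taking the determinant gives
\begin{equation}\label{eq:key}
 e^{2\Delta I}=1+\gamma^2\big(X+\lambda^2X^2-Y^2\big),
\end{equation}
with $X=\langle u^2\rangle$ and $Y=\langle cu\rangle$. This is the functional of Ref.~\cite{csv} in another form (Appendix~\ref{a:action}).

Equation~\eqref{eq:key} holds for every choice of the constant in $s$, and its right-hand side increases strictly with $X\geq0$. We shall centre $s$, find the largest possible value of $X$, and observe that it is reached with $Y=0$.\\

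\paragraph*{Optimal protocol under fixed shear ---}
Fix $\Omega>0$. Among all non-negative protocols, that is, non-negative measures on $[0,T]$, with total shear $\gamma\int_0^T\omega\,dt=\Omega$, the unique maximiser of $\Delta I$ is
\begin{equation}\label{eq:delta}
 \omega^*_{\rm shear}(t)=\frac{\Omega}{\gamma}\,\delta\Big(t-\frac T2\Big).
\end{equation}

To prove this, let $s$ rise from $-\Omega/2\gamma$ to $\Omega/2\gamma$. Then $|u|\leq a$ with $a=\sinh(\lambda\Omega/2\gamma)/\lambda$, so $X\leq a^2$ and
\begin{equation}\label{eq:shearineq}
 e^{2\Delta I}\leq1+\gamma^2a^2(1+\lambda^2a^2).
\end{equation}
Equality holds exactly when $u=\pm a$ almost everywhere and $Y=0$. The second condition then says that each sign is taken for half of the time. Since $u$ is non-decreasing, this means a single jump at $T/2$, which is Eq.~\eqref{eq:delta}.\\

\paragraph*{Optimal protocol under fixed dissipation ---}
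Now let $\omega$ be square integrable and of arbitrary sign, and fix the dissipation per unit volume
\begin{equation}\label{eq:sigma}
 \sigma=\eta\gamma^2\int_0^T\omega^2dt>0,
\end{equation}
where $\eta$ is the viscosity. Write $W=T\int_0^T\omega^2dt=\sigma T/(\eta\gamma^2)$. For $\lambda>0$, the maximisers of $\Delta I$ are exactly $\pm\omega^*_{\rm diss.}$, where
\begin{equation}\label{eq:sn}
 \omega^*_{\rm diss.}(t)=\frac{2K\sqrt m}{\lambda T}\,\sn\Big(\frac{2Kt}{T}\,\Big|\,m\Big)
\end{equation}
and $m\in(0,1)$ is the unique root of $4K(K-E)=\lambda^2W$. For $\lambda=0$ the same holds with $\omega^*_{\rm diss.}=(\sqrt{2W}/T)\sin(\pi t/T)$.

We need only the definitions of the special functions \cite{as}. The complete elliptic integrals $K(m)$ and $E(m)$ are the integrals of $(1-m\sin^2\theta)^{-1/2}$ and $(1-m\sin^2\theta)^{1/2}$ over $[0,\pi/2]$. The function $\theta=\am(z|m)$ solves $d\theta/dz=\sqrt{1-m\sin^2\theta}$ with $\theta(0)=0$, and $\sn=\sin\am$.

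The proof has three steps. First, we bound $X$ in terms of the amplitude of the strain. Choose the constant in $s$ so that $\min s=-\max s$. Then $u$ has range $[-a,a]$ for some $a>0$, which depends on the protocol. Changing the sign of $\omega$ if necessary, we can find $t_1<t_2$ such that $u(t_1)=-a$, $u(t_2)=a$ and $|u|<a$ in between. Since $\dot u=c\,\omega$, the integral
\begin{equation}\label{eq:J}
 \int_{t_1}^{t_2}\omega\sqrt{a^2-u^2}\,dt=\int_{-a}^a\sqrt{\frac{a^2-u^2}{1+\lambda^2u^2}}\,du\equiv J(a)
\end{equation}
depends on $a$ alone, whether or not $u$ is monotonic. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
 J^2\leq\int_{t_1}^{t_2}\!\omega^2dt\int_{t_1}^{t_2}\!(a^2-u^2)\,dt\leq W(a^2-X).
\end{equation}
Every admissible protocol thus satisfies
\begin{equation}\label{eq:f}
 X\leq f(a)\equiv a^2-J(a)^2/W .
\end{equation}

Second, we maximise $f$. We have $J'=aP$, where
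\begin{equation}\label{eq:P}
 P(a)=\int_{-a}^a\frac{du}{\sqrt{(a^2-u^2)(1+\lambda^2u^2)}},
\end{equation}
as is seen by exchanging the order of integration in $\int_0^a bP(b)\,db$. (This is the usual relation between the action and the period of an oscillator.) Hence
\begin{equation}\label{eq:fprime}
 f'(a)=2a\,(1-JP/W).
\end{equation}
Substitute $u=-a\cos\theta$ with $0\leq\theta\leq\pi$, and put $m=\lambda^2a^2/(1+\lambda^2a^2)$. Then $c^2=(1-m\sin^2\theta)/(1-m)$, and
\begin{equation}\label{eq:JP}
 P=2\sqrt{1-m}\,K,\qquad J=2a^2\sqrt{1-m}\,\frac{K-E}{m},
\end{equation}
where the last fraction means $\pi/4$ at $m=0$. So $JP=4K(K-E)/\lambda^2$ if $\lambda>0$, and $JP=\pi^2a^2/2$ if $\lambda=0$. As $m$ goes from $0$ to $1$, $K$ increases from $\pi/2$ to infinity while $E$ decreases from $\pi/2$. In both cases, therefore, $JP$ increases strictly from zero to infinity with $a$. By Eq.~\eqref{eq:fprime}, $f$ has a unique global maximum, at the root $a_*$ of $JP=W$. For $\lambda>0$ this is the equation for $m$ stated above. We conclude that
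\begin{equation}\label{eq:Xstar}
 X\leq X_*\equiv f(a_*)=a_*^2-J(a_*)/P(a_*).
\end{equation}

Third, we find the cases of equality. If $X=X_*$, then $a=a_*$ and both inequalities in Eq.~\eqref{eq:CS} are equalities. The first gives $\omega=k\sqrt{a^2-u^2}$ almost everywhere on $[t_1,t_2]$, for some constant $k$. The second gives $W/T=\int_{t_1}^{t_2}\omega^2dt=kJ$, so that $k=P/T$. In terms of $\theta$, the relation $\dot u=c\,\omega$ on $(t_1,t_2)$ becomes
\begin{equation}\label{eq:theta}
 \dot\theta=kc=\frac{2K}{T}\sqrt{1-m\sin^2\theta}\,.
\end{equation}
At this speed $\theta$ takes exactly the time $T$ to go from $0$ to $\pi$. Hence $t_1=0$, $t_2=T$ and $\theta=\am(2Kt/T|m)$, and the protocol is $\omega=(Pa_*/T)\sin\theta$. This is $\omega^*_{\rm diss.}$, because $Pa_*=2K\sqrt m/\lambda$ for $\lambda>0$ and $Pa_*=\sqrt{2W}$ for $\lambda=0$.

Conversely, take this $\theta$ and set $u=-a_*\cos\theta$. The corresponding protocol $\omega=\dot u/c=(P/T)\sqrt{a_*^2-u^2}$ has $T\int_0^T\omega^2dt=PJ=W$, so it is admissible. It makes both inequalities in Eq.~\eqref{eq:CS} equalities, so $X=X_*$. Finally, $\theta(T-t)=\pi-\theta(t)$ gives $u(T-t)=-u(t)$, so $Y=0$. By Eq.~\eqref{eq:key}, the protocols $\pm\omega^*_{\rm diss.}$ maximise $\Delta I$ and no others do. This completes the proof.\\

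\paragraph*{Bounds on mixing efficiency ---}
The tight bounds can now be read off. For non-negative protocols of total shear $\Omega$, Eq.~\eqref{eq:shearineq} is
\begin{equation}\label{eq:boundshear}
 \Delta I\leq\frac12\ln\Big[1+\frac{\gamma^2}{4\lambda^2}\sinh^2\frac{\lambda\Omega}{\gamma}\Big],
\end{equation}
which becomes $\frac12\ln(1+\Omega^2/4)$ at $\lambda=0$.

At dissipation $\sigma$ and $\lambda>0$, Eqs.~\eqref{eq:JP} and \eqref{eq:Xstar} give $1+\lambda^2X_*=E/[(1-m)K]$. Therefore
\begin{equation}\label{eq:bounddiss}
 \Delta I\leq\frac12\ln\Big[1+\frac{\gamma^2}{\lambda^2}\rho(\rho-1)\Big],\quad
 \rho=\frac{E}{(1-m)K},
\end{equation}
with $m$ as in Eq.~\eqref{eq:sn}. In Ref.~\cite{csv} this bound was evaluated by numerical integration. Its growth at large $\sigma$ is given in Appendix~\ref{a:large}. For $\lambda=0$ we have $X_*=a_*^2/2=W/\pi^2$, and
\begin{equation}\label{eq:boundsimple}
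 \Delta I\leq\frac12\ln\Big[1+\frac{\sigma T}{\pi^2\eta}\Big].
\end{equation}
In this case Eq.~\eqref{eq:Xstar} reduces to Wirtinger's inequality.

Since $f$ increases with $W$, so does $X_*$. Equations~\eqref{eq:bounddiss} and \eqref{eq:boundsimple} can thus be inverted to give the least dissipation needed to erase a given amount of information in time $T$. For simple shear this cost is $\pi^2\eta\,(e^{2\Delta I}-1)/T$.\\

\paragraph*{Conclusion ---}
For planar incompressible flows $\omega(t)\M\mathbf r$ with real eigenvalues, both optimal protocols of Ref.~\cite{csv} follow from the identity \eqref{eq:key} once the strain is centred. The two constraints enter only through the bound that they place on the mean square $X$: at fixed shear it is at most the squared amplitude, and at fixed dissipation it falls short of this by at least $J^2/W$. The common functional form of the optima and their symmetry under $t\mapsto T-t$ are consequences of the conditions for equality. The argument uses the monotonic dependence of $u$ on $s$ and of Eq.~\eqref{eq:key} on $X$. Both are lost for imaginary eigenvalues, a case that we, like Ref.~\cite{csv}, leave aside.

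\section*{End Matter}

\appendix

\section{Relation to the action functional}\label{a:action}

The appendices compare our formulas with those of Ref.~\cite{csv}; the proof above does not rely on them. The addition formula gives $u(t)c(t')-u(t')c(t)=\sinh(\lambda[s(t)-s(t')])/\lambda$. The square of the left-hand side, averaged over $t$ and $t'$, is $2(X+\lambda^2X^2-Y^2)$. Equation~\eqref{eq:key} is therefore equivalent to $e^{2\Delta I}=1+\mathcal A/(2T^2)$, with
\begin{equation}\label{eq:action}
 \mathcal A=\frac{\gamma^2}{\lambda^2}\int_0^T\!dt\int_0^T\!dt'\,\sinh^2\Big(\lambda\int_{t'}^t\omega\Big).
\end{equation}
These are Eqs.~(14) and (15) of Ref.~\cite{csv}. The product form of $\mathcal A$ in Appendix~B of that paper is the one to which the Schweitzer--Kantorovich inequality applies.

For fixed $\gamma$ and a fixed square-integrable $\omega\neq0$, $\mathcal A$ increases strictly with $\lambda$. Moreover, $\lambda\leq\gamma/2$ by Eq.~\eqref{eq:frame}. At given dissipation, pure shear is thus the best of the flows considered here and simple shear the worst.

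\section{Constants in the bounds}\label{a:constants}

Equation~(23) of Ref.~\cite{csv} has $8\lambda^2$ where our Eq.~\eqref{eq:boundshear} has $4\lambda^2$. The printed constant cannot be correct. For simple shear ($p=1$, $q=0$), the impulse \eqref{eq:delta} gives directly
\begin{equation}
 \Sigma=DT\begin{bmatrix}2+\Omega^2&\Omega\\ \Omega&2\end{bmatrix},
\end{equation}
so that $e^{2\Delta I}=1+\Omega^2/4$, which exceeds $1+\Omega^2/8$. The optimal protocol is not affected.

Equation~(24) of Ref.~\cite{csv} has $2\pi^2$ where our Eq.~\eqref{eq:boundsimple} has $\pi^2$. This is a matter of normalisation. The two expressions for $\sigma$ in Eq.~(18) of that paper differ by a factor of two, because $\sum_{ij}(\M_{ij}+\M_{ji})^2=2\gamma^2$. The printed bound is correct for the first expression. We have used the second, which is the physical viscous dissipation and the one for which the protocol \eqref{eq:sn} is stated there.

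\section{Large dissipation}\label{a:large}

Fix $\M$ with $\lambda>0$ and let $z=\lambda\sqrt W=(\lambda/\gamma)\sqrt{\sigma T/\eta}$ tend to infinity. Then $m\to1$, so $E\to1$ and $2K=\ln[16/(1-m)]+o(1)$ \cite{as}. The equation $4K(K-E)=z^2$ gives $2K=z+\mathcal O(1)$, and hence $\ln\rho=z-\ln z+\mathcal O(1)$. By Eq.~\eqref{eq:bounddiss},
\begin{equation}
 \max_\omega\Delta I=z-\ln z+\mathcal O(1).
\end{equation}
This establishes the $\sqrt\sigma$ growth that Ref.~\cite{csv} obtained as an upper bound and observed numerically for pure shear.

\end{document}
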